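# A Complete Markov Property for Bipartite Graphical Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bipartite graphical causal models (BGCMs) describe equilibrium systems by a graph with one node for each variable and one for each equation. Mooij (2026) proved that $B$-separation in this graph implies conditional independence when every cluster of equations is uniquely solvable. We show that the same assumption implies further independences, and we determine all of them. Our criterion, $B^*$-separation, detects functional dependences inside a feedback cluster and uses the knowledge of which variables are discrete. It yields a strictly stronger global Markov property, also in the presence of non-random inputs, and it can be tested in linear time. It is complete for every prescribed family of standard Borel state spaces with at least two points each: when separation fails, some model on those spaces violates the independence. If the finite state spaces are large enough, one model violates all such independences at once. The Markov property and the existence of this faithful model extend to systems without a perfect matching.

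## 1 Introduction

Equilibrium models in physics, engineering and economics are usually given as systems of implicit equations. Building on Simon (1953) and Blom et al. (2021), Mooij (2026) treats such a system as a *bipartite graphical causal model* (BGCM). The main theorem of that paper is a global Markov property: if each cluster of equations has a unique solution given its parents, then $B$-separation implies conditional independence. An extension to non-random inputs gives a calculus of invariances across domains. This leaves open whether the criterion finds every independence that the assumptions imply.

A small example shows that it does not. Take two analog devices with independent disturbances, each steered by a digital reading of the other's output. The loop is a single cluster, so $B$-separation connects the disturbances given the two outputs. Nevertheless, they are conditionally independent in every uniquely solvable model of the loop. If just one reading is analog, this independence can fail.

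Our starting point is that uniqueness carries graphical information. $B$-separation replaces a cluster by its solution function and ignores the edges inside it. But two solutions that agree on a separating set of variables can be spliced into a third, and uniqueness constrains the result. Splicing produces functional dependences, and it makes conditioning events rectangular. We show that the only remaining source of dependence is a Jacobian effect, which needs an entirely continuous connection between two continuous disturbances.

Our contributions are:

1. We define *$B^*$-separation* and prove global Markov properties for it, with and without inputs (Theorems 7 and 9). They strictly strengthen Theorems 16 and 18 of Mooij (2026) under the same assumption, even when all variables are continuous.
2. We prove *completeness* for every graph and every choice of state spaces with at least two points (Theorem 10). Thus the implied independences depend on the state spaces only through which of them are countable.
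3. We construct a single *faithful* model for each graph, provided that the finite state spaces are large enough (Theorem 11).
4. We remove the perfect matching from the Markov and faithfulness theorems, and allow unique solvability to be assumed for larger blocks only (Theorem 13).

## 2 Background

### 2.1 Bipartite Graphical Causal Models

We use the framework of Mooij (2026). Let $G=(V,F,E)$ be a finite bipartite graph with variable nodes $V$ and equation nodes $F$, and let $U\subseteq V$ be the exogenous variables. Each $v\in V$ has a nonempty standard Borel state space $\mathcal X_v$, and $\mathcal X_S:=\prod_{v\in S}\mathcal X_v$. A *model on $G$* assigns to each $f\in F$ an equation $0=\phi_f(X_{\mathrm{nb}(f)})$ in the neighbors of $f$. The function $\phi_f$ may be constant in some arguments.

Let $M$ be a perfect matching of the subgraph on $(V\setminus U)\cup F$. The *clusters* are the classes of the smallest equivalence relation that identifies matched nodes, and nodes on a common closed $M$-alternating walk. They do not depend on $M$ (Dulmage and Mendelsohn, 1958). We write $[n]$ for the cluster of $n$; exogenous nodes are singleton clusters.

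In the *partial orientation* $\vec G$, an edge inside a cluster is a double edge $v\mathrel{=\!=}f$, and any other edge is directed as $v\to f$. In the latter case $v$ is a *parent* of $[f]$. An *anterior walk* is a possibly trivial walk that traverses directed edges only forwards. The set of nodes with an anterior walk to $C$ is $\mathrm{ant}(C)$. We use two basic properties throughout.

- **(G1)** The clusters can be ordered so that each directed edge leads from a variable to an equation in a later cluster. In particular, an anterior walk never returns to a cluster it has left.
- **(G2)** Each endogenous cluster is connected by double edges and contains a variable and an equation.

The following is Assumption 10 of Mooij (2026).

**Assumption 1.** The functions $\phi_f$ are measurable, the perfect matching exists, and $X_U$ ranges over the product $\mathcal X_U$. For each endogenous cluster and each value of its parents, the equations of the cluster have exactly one solution in the variables of the cluster.

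The system then has a unique solution function $\Phi:\mathcal X_U\to\mathcal X_V$. It is measurable because its graph is Borel (Kechris, 1995, 14.12). Independent exogenous distributions induce a distribution $\mathbb P(X_V)$. If the variables in $J\subseteq U$ are left non-random, they induce a Markov kernel $\mathbb P(X_V\,\Vert\,X_J)$.

**Example 2 (Control loop).** Let $X_1,X_3$ be the outputs of two devices, $X_2,X_4$ readings of these outputs, and $X_u,X_{u'}$ exogenous disturbances:

$$
\begin{aligned}
f_1&:\ 0=\phi_1(X_4,X_1,X_u), &\qquad f_2&:\ 0=\phi_2(X_1,X_2),\\
f_3&:\ 0=\phi_3(X_2,X_3,X_{u'}), & f_4&:\ 0=\phi_4(X_3,X_4).
\end{aligned}
$$

The cycle $f_1,1,f_2,2,f_3,3,f_4,4$ is one cluster, with incoming edges $u\to f_1$ and $u'\to f_3$.

### 2.2 $B$-Separation

Deleting the directed edges of a walk between two variables splits it into *segments*. A *collider segment* is one of the form

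$$p\to f\mathrel{=\!=}\cdots\mathrel{=\!=}f'\leftarrow p',$$

where the segment itself runs from $f$ to $f'$. We call $p,p'$ its *feeders*. Every other segment has an *exit*: a boundary variable at which the walk ends, or at which the bounding edge points out of the segment.

Let $\mathrm{fdet}(C)$ be the smallest superset of $C$ that contains an endogenous variable whenever it contains all parents of its cluster. A walk is *$B$-blocked* by $C$ if it has a collider segment disjoint from $\mathrm{ant}(C)$, or an exit in $\mathrm{fdet}(C)$. We write $A\perp^B B\mid C$ if this holds for all walks from $A$ to $B$.

## 3 Markov Property

### 3.1 $B^*$-Separation

Call a variable *discrete* if its state space is finite or countably infinite, and *continuous* otherwise. No densities are assumed. Let $\Delta\subseteq V$ be the set of discrete variables.

**Definition 3 (Sources, determined variables).** For $S\subseteq V$ and a node $n$, let $\mathrm{src}_S(n)$ be the set of $u\in U$ that have an anterior walk to $n$ containing no node of $S$, end nodes included. For a set of nodes we take the union. Put

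$$\det(S):=\{v\in V:\mathrm{src}_S(v)=\emptyset\}.$$

The set $\det(S)$ contains $S$ and increases with $S$.

**Definition 4 (Bridge).** A collider segment is a *bridge given $C$* if it contains no node of $\Delta$ and neither feeder lies in $\det(C\cup\Delta)$.

**Definition 5 ($B^*$-separation).** A walk between two variables is *$B^*$-blocked* by $C$ if it contains

1. a collider segment disjoint from $\mathrm{ant}(C)$, or
2. a segment that meets $\det(C)$ and is not a bridge given $C$.

Otherwise it is *$B^*$-open*. We write $A\perp^* B\mid C$ if all walks from $A$ to $B$ are $B^*$-blocked by $C$. The sets $A,B,C\subseteq V$ may overlap, and walks may repeat nodes.

The criterion departs from $B$-separation in two ways.

*Determinism.* A variable is determined as soon as $C$ cuts it off from the exogenous nodes, even if the cut passes through its own cluster. When $\Delta=\emptyset$, the criterion is $B$-separation with "an exit in $\mathrm{fdet}(C)$" replaced by "a non-collider segment meeting $\det(C)$".

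*Discreteness.* A conditioned variable blocks even a collider segment, unless the segment is continuous and receives continuous variation from both sides. When $\Delta=V$ there are no bridges, so every node of $\det(C)$ blocks.

**Proposition 6.**

(i) $A\perp^B B\mid C$ implies $A\perp^* B\mid C$.

(ii) The two criteria agree if every endogenous cluster has exactly one variable.

(iii) Given $\vec G$ and $\Delta$, the statement $A\perp^* B\mid C$ can be decided in time $O(|V|+|F|+|E|)$.

### 3.2 Global Markov Property

**Theorem 7 (Global Markov property).** Under Assumption 1, with independent exogenous variables, for all $A,B,C\subseteq V$,

$$A\perp^* B\mid C\quad\Longrightarrow\quad X_A\perp\!\!\!\perp_{\mathbb P(X_V)}X_B\mid X_C .$$

**Example 8 (Control loop: Markov property).** For $C=\{1,3,u'\}$ we have $2\in\det(C)$. Hence $X_2\perp\!\!\!\perp X_u\mid X_1,X_3,X_{u'}$, whatever the state spaces. $B$-separation misses this, because $\mathrm{fdet}(C)=C$ and the walk $u\to f_1\mathrel{=\!=}1\mathrel{=\!=}f_2\mathrel{=\!=}2$ is not $B$-blocked.

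Now let $C=\{1,3\}$ and $\Delta=\{2,4\}$. Every walk from $u$ to $u'$ has a collider segment running from $f_1$ to $f_3$. This segment contains both $1$ and $2$, or both $3$ and $4$. It therefore meets $C$ and is not a bridge, and so

$$X_u\perp\!\!\!\perp X_{u'}\mid X_1,X_3 .$$

All four variables in this statement are continuous, and $B$-separation again fails. If only one reading is discrete, the half of the cycle through the other reading is a bridge.

### 3.3 Extended Global Markov Property

For kernels we use the transitional conditional independence of Forré (2021). The statement $X_A\perp\!\!\!\perp_{\mathbb P(X_V\Vert X_J)}X_B\mid X_C$ means that a single Markov kernel $Q$ satisfies

$$\mathbb P(X_A,X_B,X_C\,\Vert\,X_J)=Q(X_A\,\Vert\,X_C)\otimes\mathbb P(X_B,X_C\,\Vert\,X_J)\tag{1}$$

at every input value.

**Theorem 9 (Extended global Markov property).** Under Assumption 1, let the variables in $J\subseteq U$ be non-random and those in $U\setminus J$ independent. For all $A,B,C\subseteq V$,

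$$A\perp^* B\cup J\mid C\quad\Longrightarrow\quad X_A\perp\!\!\!\perp_{\mathbb P(X_V\Vert X_J)}X_B\mid X_C .$$

Walks that end in $C$ are blocked. So if $J\subseteq B\cup C$, as in Theorem 18 of Mooij (2026), the hypothesis is just $A\perp^* B\mid C$. Theorem 7 is the case $J=\emptyset$.

## 4 Completeness

### 4.1 Prescribed State Spaces

No criterion based on the graph and the state spaces can improve on Theorem 9.

**Theorem 10 (Completeness).** Fix $G$ and $U$ admitting a perfect matching, and fix standard Borel spaces $(\mathcal X_v)_{v\in V}$ with at least two points each. For $A,B,C\subseteq V$ and $J\subseteq U$, the following are equivalent:

(a) $A\perp^* B\cup J\mid C$.

(b) $X_A\perp\!\!\!\perp_{\mathbb P(X_V\Vert X_J)}X_B\mid X_C$ for every model on $G$ with these state spaces that satisfies Assumption 1, and all independent distributions on $U\setminus J$.

For instance, the second independence of Example 8 requires both readings to be discrete. Making one of them binary does not compensate for leaving the other continuous. By Proposition 6(ii), Theorem 10 also shows that $B$-separation is complete when every cluster has one variable.

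### 4.2 Faithful Models

**Theorem 11 (Faithful model).** For each $G$ and $U$ admitting a perfect matching there is an integer $N$ with the following property. If every $\mathcal X_v$ has at least $N$ points, then there are a model on $G$ satisfying Assumption 1 and independent exogenous distributions such that, for all $A,B,C\subseteq V$ and $J\subseteq U$,

$$A\perp^* B\cup J\mid C\quad\Longleftrightarrow\quad X_A\perp\!\!\!\perp_{\mathbb P(X_V\Vert X_J)}X_B\mid X_C .$$

In this model, the solution set of each equation depends on every neighbor of that equation.

### 4.3 Systems without a Perfect Matching

**Definition 12 (Block ordering).** A *block ordering* is a partition $K_1,\dots,K_m$ of $(V\setminus U)\cup F$ into connected sets, each containing a variable and an equation, such that the equations in $K_i$ involve only variables in $U\cup K_1\cup\dots\cup K_i$.

**Theorem 13.** Let $G$ have a block ordering, but not necessarily a perfect matching. Read "block" for "endogenous cluster" in all definitions, and drop the matching from Assumption 1. Then Theorems 7, 9 and 11 remain true.

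Blocks may have unequal numbers of equations and variables. If $(V\setminus U)\cup F$ is connected, it can be taken as one block. We then obtain the exact Markov property for systems that are only known to be uniquely solvable as a whole.

## 5 Domain Invariances

Mooij (2026) compares domains by adding an input $R$ that selects between their equations. Typically $R$ is discrete and the physical variables are continuous, so this calculus operates in the mixed setting. By Theorem 10, $B^*$-separation from $R$ finds every invariance of the form (1) implied by the joint graph and its state spaces.

**Example 14 (Bathtub: replacing $f_1$).** In Example 23 of Mooij (2026), the three equations form one cluster, with

$$\mathrm{nb}(f_1)=\{R,X_I,X_O,X_D\},\quad \mathrm{nb}(f_2)=\{X_K,X_P,X_O\},\quad \mathrm{nb}(f_3)=\{X_g,X_D,X_P\}.$$

The exogenous variables are $R,X_I,X_K,X_g$. That paper obtains no invariance for this graph.

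Take $\Delta=\{R\}$ and $C=\{X_I,X_O,X_D\}$. A walk from $R$ can get past $f_1$ only through $C$. The segment in which it does so is a non-collider or has feeder $R$, so it is not a bridge. Hence

$$\{X_P,X_K,X_g\}\perp^* R\mid X_I,X_O,X_D .$$

One conditional law of $(X_P,X_K,X_g)$ given $X_C$ therefore serves all domains. This holds for any countable family of replacements of $f_1$, in the same variables, that keep the cluster uniquely solvable. Like any conditional invariance, it is informative only where the laws of $X_C$ in the domains overlap.

If $R$ is continuous, the walk $R\to f_1\mathrel{=\!=}X_O\mathrel{=\!=}f_2\leftarrow X_K$ is open. Theorems 9 and 10 then give a model on this graph in which every countable set of domains shares such a conditional law, but the set of all domains does not.

## 6 Discussion and Related Work

The closest work is Mooij (2026). Its criterion strengthens that of Blom et al. (2021) by combining $\sigma$-separation (Forré and Mooij, 2017) with $D$-separation (Geiger et al., 1990). Its proof replaces clusters by their solution functions, as do the proofs of the $\sigma$-separation Markov properties of Bongers et al. (2021) and Boeken and Mooij (2026). That reduction discards the structure used in Example 8.

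Pearl and Dechter (1996) first exploited discreteness in feedback models. Neal (2000) showed that their $d$-separation theorem needs more than global uniqueness, and Forré and Mooij (2017) proved it under unique solvability of ancestral subsystems. Our Markov property for $\Delta=V$ is a bipartite relative of that result. Spirtes (1995) showed that a Jacobian factor can destroy such independences in continuous models, and our continuous counterexamples adapt his two-equation example.

Ferradini et al. (2025) give a sound and complete criterion for cyclic functional models with finite state spaces, without assuming unique solvability. That work concerns directed models, and does not cover continuous variables. We know of no earlier complete criterion for implicit equations, or for feedback among a mixture of discrete and continuous variables.

Several ingredients of our proofs have precedents. Rectangular level sets govern structural independence on finite product spaces (Garrabrant, 2021), and Mayer (2024) shows that they do not suffice on general spaces. Lemma 18 supplies an additional condition under which they do; its use of a countable mixture recalls Halmos and Savage (1949). Lemma 22 is a deterministic version of the disagreement-path argument of van den Berg (1993). Parity constructions are standard in completeness proofs for DAGs, and the combination of counterexamples by a product follows Geiger and Pearl (1988).

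Our completeness results are relative to Assumption 1, which permits arbitrary measurable equations. The counterexamples encode several coordinates in one continuous variable. Narrower classes, such as linear or smooth scalar systems, can satisfy further independences. We also do not claim that Theorem 11 holds with $N=2$.

## 7 Conclusion

$B^*$-separation characterizes the conditional independences that follow from clusterwise unique solvability, for any mixture of discrete and continuous variables and any set of inputs. It strengthens the BGCM Markov property without adding assumptions, and it can be tested in linear time. Natural next questions are the characterization of Markov equivalence under this criterion and its use in structure learning.

---

# Supplementary Material

## A Measurability and Conditioning

All spaces here are nonempty and standard Borel. We use three standard results.

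- **Separation** (Kechris, 1995, 14.7). If two analytic sets are disjoint, some Borel set contains the first and is disjoint from the second. Borel images and projections of analytic sets are analytic.
- **Embedding** (Kechris, 1995, 15.2 and 15.6). A Borel injection has a Borel image and a Borel inverse on that image. Every standard Borel space admits a Borel injection into every uncountable one.
- **Disintegration** (Kallenberg, 2017, Theorem 1.25). Let $\nu(d\omega,dy\mid t)$ be a Markov kernel with marginal $\lambda(dy\mid t)$. There is a Markov kernel $\kappa$ such that $\nu(d\omega,dy\mid t)=\kappa(d\omega\mid t,y)\,\lambda(dy\mid t)$ for every $t$.

**Lemma 15 (Factorization).** Let $S,T$ be Borel maps on the same space such that $T(x)=T(x')$ implies $S(x)=S(x')$. Then $S=g\circ T$ for a Borel map $g$.

*Proof.* For a Borel set $D$, the sets $T(S^{-1}D)$ and $T(S^{-1}D^c)$ are analytic and disjoint. A Borel set $D'$ separating them satisfies $S^{-1}D=T^{-1}D'$. Thus $S$ is $\sigma(T)$-measurable, and the Doob–Dynkin lemma applies. ∎

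Call a Borel map $T$ on $\Omega\times\Theta$ *rectangular* if $T(\omega,\theta)=T(\omega',\theta')=t$ implies $T(\omega,\theta')=t$.

**Lemma 16 (Borel rectangles).** If $T$ is rectangular, there are $\{0,1\}$-valued Borel functions $\rho,\tau$ with

$$\mathbf 1[T(\omega,\theta)=t]=\rho(\omega,t)\,\tau(\theta,t)\quad\text{for all }\omega,\theta,t.$$

*Proof.* Let $\Gamma_1$ and $\Gamma_2$ be the projections of the graph of $T$ to the coordinates $(\omega,t)$ and $(\theta,t)$. Both are analytic. By rectangularity, $\Gamma_1$ is disjoint from the analytic set

$$\{(\omega,t):\exists\theta\ \ (\theta,t)\in\Gamma_2,\ T(\omega,\theta)\ne t\}.$$

Choose a Borel set $D_1\supseteq\Gamma_1$ disjoint from it. Then $\Gamma_2$ is disjoint from the analytic set

$$\{(\theta,t):\exists\omega\ \ (\omega,t)\in D_1,\ T(\omega,\theta)\ne t\}.$$

Choose a Borel set $D_2\supseteq\Gamma_2$ disjoint from it. Take $\rho=\mathbf 1_{D_1}$ and $\tau=\mathbf 1_{D_2}$. ∎

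Fix a probability measure $\mu$ on $\Omega$. Let $P^T_\theta$ be the law of $T(\omega,\theta)$ when $\omega\sim\mu$.

**Definition 17 (Regular map).** A Borel map $T$ on $\Omega\times\Theta$ is *regular* if there is a Markov kernel $Q(d\omega\mid t)$ such that, for every $\theta$ and every Borel $\psi\ge0$,

$$\int\psi(\omega,T(\omega,\theta))\,\mu(d\omega)=\iint\psi(\omega,t)\,Q(d\omega\mid t)\,P^T_\theta(dt).$$

In words, one conditional law of $\omega$ given $T$ works for all $\theta$.

**Lemma 18 (Refining a regular map).** Let $T$ be regular and let $T'=(T,Y,Z)$ be rectangular. Suppose that there are Borel maps $g_n,h_n$ ($n\ge1$) such that, at every $(\omega,\theta)$,

$$Y\in\{g_n(T,\omega):n\ge1\},\qquad Z\in\{h_n(T,\theta):n\ge1\}.$$

Then $T'$ is regular.

*Proof.* Let $Q$ be a kernel for $T$, and let $\rho,\tau$ be given by Lemma 16 for $T'$. Write $t'=(t,y,z)$, $\mathcal G(t,\omega)=\{g_n(t,\omega)\}_n$ and $\mathcal H(t,\theta)=\{h_n(t,\theta)\}_n$. Sums of nonnegative Borel functions over these countable sets are Borel, since each value can be counted at its first index. For Borel $\psi\geq0$ and $t=T(\omega,\theta)$,

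$$\psi(\omega,T'(\omega,\theta))=\sum_{z\in\mathcal H(t,\theta)}\ \sum_{y\in\mathcal G(t,\omega)}\rho(\omega,t')\,\tau(\theta,t')\,\psi(\omega,t').\tag{2}$$

Let $\nu(\cdot\mid t)$ be the law of $(\omega,g_n(t,\omega))$, where $\omega\sim Q(\cdot\mid t)$ and $n$ is drawn independently with probability $2^{-n}$. Disintegrate it as $\kappa(d\omega\mid t,y)\lambda(dy\mid t)$. Put

$$w(t,\omega,y)=\sum_n2^{-n}\mathbf 1[g_n(t,\omega)=y].$$

With the convention $1/0=0$, every Borel $\chi\ge0$ satisfies

$$\int Q(d\omega\mid t)\sum_{y\in\mathcal G(t,\omega)}\chi(\omega,y)=\int\lambda(dy\mid t)\int\kappa(d\omega\mid t,y)\,\frac{\chi(\omega,y)}{w(t,\omega,y)}.\tag{3}$$

Integrate (2) against $\mu$. Regularity of $T$, Tonelli's theorem and (3) give

$$\int\psi(\omega,T'(\omega,\theta))\,\mu(d\omega)=\int m_\theta(dt')\int\eta(d\omega\mid t')\,\psi(\omega,t'),\tag{4}$$

where

$$
\begin{aligned}
\eta(d\omega\mid t')&=\frac{\rho(\omega,t')}{w(t,\omega,y)}\,\kappa(d\omega\mid t,y),\\
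m_\theta(D)&=\int P^T_\theta(dt)\sum_{z\in\mathcal H(t,\theta)}\int\lambda(dy\mid t)\,\tau(\theta,t')\,\mathbf 1_D(t').
\end{aligned}
$$

The kernel $\eta$ does not depend on $\theta$. Let $\ell(t')=\eta(\Omega\mid t')$. Taking $\psi$ to be a function of $t'$ alone in (4) gives $P^{T'}_\theta=\ell\,m_\theta$. Hence $\ell<\infty$ holds $m_\theta$-almost everywhere. The set $\{\ell=0\}$ contributes nothing to (4).

Define $Q'=\eta/\ell$ where $0<\ell<\infty$, and $Q'=\mu$ elsewhere. Then (4) says that $T'$ is regular with kernel $Q'$. ∎

## B Preliminaries on $B^*$-Separation

We reformulate the criterion as a partition of the exogenous nodes. Fix $C\subseteq V$.

**Definition 19 (Links).** Two nodes of $U\setminus C$ are *linked* if they belong to a common set of one of the following types:

- **(I)** $\mathrm{src}_C(f)$, where $f$ is an equation and $[f]\cap C\ne\emptyset$;
- **(II)** $\mathrm{src}_{\Delta\cup(C\setminus[c])}(c)$, where $c\in C\setminus U$.

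A *class* is an equivalence class of the equivalence relation on $U\setminus C$ generated by the links.

**Lemma 20.** If $n\in\mathrm{ant}(C)$, all nodes of $\mathrm{src}_C(n)$ belong to the same class.

*Proof.* For $n\in C$ the set is empty. Otherwise take a shortest anterior walk from $n$ to $C$, ending in $c$. No directed edge points into a variable, so the node before $c$ is an equation $f\in[c]$. The walk avoids $C$ up to $f$. Hence $\mathrm{src}_C(n)\subseteq\mathrm{src}_C(f)$, which is a set of type I. ∎

**Lemma 21 (Open walks and classes).** There is a $B^*$-open walk from $a$ to $b$ given $C$ if and only if some class meets both $\mathrm{src}_C(a)$ and $\mathrm{src}_C(b)$.

*Proof.* "If": Let $u_0\in\mathrm{src}_C(a)$ and $u_k\in\mathrm{src}_C(b)$, with $u_{i-1},u_i$ linked for $1\le i\le k$. We concatenate the anterior walks provided by the definitions. Go backwards from $a$ to $u_0$. For each link, go forwards from $u_{i-1}$ to its meeting node ($f$ or $c$), and then backwards to $u_i$. Finally go forwards from $u_k$ to $b$.

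The collider segments of this walk are exactly the segments at the meeting nodes. They lie in clusters that meet $C$, and hence in $\mathrm{ant}(C)$.

An anterior walk that starts in $U$ and avoids a set $S$ also avoids $\det(S)$. So nodes of $\det(C)$ can occur only on the walks belonging to links of type II. By (G1), each of these avoids $C\cup\Delta$ until it enters $[c]$, and then stays in $[c]\setminus\Delta$. Its part before $[c]$ therefore avoids $\det(C\cup\Delta)\supseteq\det(C)$, and the collider segment in $[c]$ is a bridge. The walk is open.

"Only if": Remove the collider segments from an open walk. Each remaining piece consists of non-collider segments and so avoids $\det(C)$. Within a piece, all backward edges precede all forward edges. Some segment of the piece therefore reaches both ends of the piece by anterior subwalks. An exit of that segment lies outside $\det(C)$, so it has a $C$-source. Hence the two ends of each piece have a common $C$-source.

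It remains to show, for each collider segment with feeders $p,p'$, that $\mathrm{src}_C(p)\cup\mathrm{src}_C(p')$ lies in one class. The segment and its feeders lie in $\mathrm{ant}(C)$.

If the segment avoids $C$, the union is contained in $\mathrm{src}_C(f)$ for any equation $f$ of the segment, and Lemma 20 applies.

If it contains some $c\in C$, it is a bridge. Choose $u\in\mathrm{src}_{C\cup\Delta}(p)$ and $u'\in\mathrm{src}_{C\cup\Delta}(p')$. Continuing their walks along the segment to $c$ shows that $u,u'$ have a link of type II. Since $u\in\mathrm{src}_C(p)$ and $u'\in\mathrm{src}_C(p')$, Lemma 20 applied to $p$ and $p'$ finishes the proof. ∎

*Proof of Proposition 6.* (i) An anterior walk from $U$ to an endogenous variable passes through a parent of its cluster. By induction, $\mathrm{fdet}(C)\subseteq\det(C)$. A segment with an exit is not a bridge, so every $B$-blocked walk is $B^*$-blocked.

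(ii) Each endogenous cluster is now a pair $\{f,v\}$. If $v\notin\mathrm{fdet}(C)$, there is a walk $p\to f\mathrel{=\!=}v$ with $p\notin\mathrm{fdet}(C)$. Induction along the cluster order gives $\det(C)=\mathrm{fdet}(C)$. In a walk that is not $B$-blocked, shrink each collider segment to its equation. The only variable in any other segment is an exit. The resulting walk is $B^*$-open.

(iii) Regard double edges as pairs of opposite arcs, and form two digraphs. The first is $\vec G-C$; its *targets* are the equations in clusters that meet $C$. The second is $\vec G-(C\cup\Delta)$ with added targets. For each endogenous cluster $K$ and each component $L$ of $K\setminus\Delta$ that meets $C$, add a target receiving an arc from every equation of $L$. Up to empty sets, the sets of exogenous ancestors of the targets are exactly the sets of types I and II.

In each digraph, keep only the nodes that lie on a directed walk from $U$ to a target. Take the disjoint union of the two results and identify the copies of each exogenous node. Add the missing nodes of $U\setminus C$ as isolated nodes. The exogenous ancestors of a kept node form a nonempty subset of one class, and adjacent kept nodes share such an ancestor. Conversely, linked nodes are connected through a target. So the weak components, restricted to $U\setminus C$, are the classes.

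These components, and the sets $\mathrm{src}_C(A)$ and $\mathrm{src}_C(B)$, can be found by a constant number of graph traversals. Now apply Lemma 21. ∎

## C Proof of the Markov Properties

We first derive the functional dependences from uniqueness. We then split the exogenous variables into two groups and apply Lemma 18 once for each cluster.

**Lemma 22 (Paths of disagreement).** Let $x,x'$ be solutions of the system with $x_v\ne x'_v$. Then there is an anterior walk from $U$ to $v$ such that $x$ and $x'$ differ at every variable on it.

*Proof.* We use induction along the cluster order. The case $v\in U$ is trivial. Otherwise let $S=\{w:x_w=x'_w\}$, and let $H$ be the component of $v$ in the subgraph induced on $[v]\setminus S$.

Suppose that every parent of $[v]$ adjacent to an equation of $H$ lies in $S$. Let $x''$ equal $x'$ on the variables of $H$ and $x$ elsewhere. On the neighbors of an equation in $H$, it agrees with $x'$. On the neighbors of any other equation in $[v]$, it agrees with $x$. So $x''$ and $x$ solve the cluster for the same parent values and differ at $v$. This contradicts Assumption 1.

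Hence there is an edge $p\to f$ with $f\in H$ and $p\notin S$. Apply the induction hypothesis to $p$, and continue from $f$ to $v$ within $H$. ∎

**Corollary 23.** For all $S\subseteq V$ and $v\in V$, the variable $X_v$ is a Borel function of $(X_S,X_{\mathrm{src}_S(v)})$. The identity holds at every point of $\mathcal X_U$.

*Proof.* If two solutions agree on $S$ and differ at $v$, the walk of Lemma 22 avoids $S$. The solutions therefore differ at a node of $\mathrm{src}_S(v)$. Apply Lemma 15 on $\mathcal X_U$. ∎

*Proof of Theorems 7 and 9.* Assume $A\perp^*B\cup J\mid C$. Let $W$ be the union of the classes that meet $\mathrm{src}_C(A)$. By Lemma 21, $W$ is disjoint from $\mathrm{src}_C(B\cup J)$. It is also disjoint from $C$. Each node of $J\setminus C$ is its own source, so $W\cap J=\emptyset$.

Write $\omega=x_W$ and $\theta=x_{U\setminus W}$, and let $\mu$ be the law of $X_W$. We regard all variables as functions of $(\omega,\theta)$.

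List the endogenous clusters contained in $\mathrm{ant}(C)$ as $K_1,\dots,K_m$, in the order of (G1). Let $V_i$ consist of $U$ and the variables of $K_1,\dots,K_i$. Put $C_i=C\cap V_i$ and $T_i=X_{C_i}$, so that $T_m=X_C$. Every variable anterior to a node of $V_i$ lies in $V_i$. Consequently $\mathrm{src}_{C_i}(v)=\mathrm{src}_C(v)$ for $v\in V_i$.

*Step 1: each $T_i$ is rectangular.* Suppose that $x=\Phi(\omega,\theta)$ and $x'=\Phi(\omega',\theta')$ agree on $C_i$. By Corollary 23, they agree on $\det(C)\cap V_i$. For $v\in V_i$ define

$$x''_v=\begin{cases}x_v&\text{if }\mathrm{src}_C(v)\cap W\ne\emptyset,\\ x'_v&\text{otherwise.}\end{cases}$$

Then $x''_U=(\omega,\theta')$.

Let $f$ be an equation of $K_1\cup\dots\cup K_i$. Each neighbor $v$ of $f$ satisfies $\mathrm{src}_C(v)\subseteq\mathrm{src}_C(f)$. By Lemma 20, the set $\mathrm{src}_C(f)$ is disjoint from $W$ or contained in $W$. In the first case $x''=x'$ on $\mathrm{nb}(f)$. In the second case, each neighbor has a source in $W$ or lies in $\det(C)$, so $x''=x$ on $\mathrm{nb}(f)$. Either way $x''$ satisfies $f$.

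Uniqueness in $K_1,\dots,K_i$ now gives $x''=\Phi(\omega,\theta')$ on $V_i$. Hence $T_i(\omega,\theta')=x''_{C_i}=x_{C_i}$.

*Step 2: each $T_i$ is regular.* The map $T_0$ depends only on $\theta$, so it is regular with kernel $\mu$. Suppose that $T_{i-1}$ is regular, and let $c\in C\cap K_i$. Anterior walks to $c$ use only variables of $V_i$, so

$$S_c:=\mathrm{src}_{\Delta\cup C_{i-1}}(c)=\mathrm{src}_{\Delta\cup(C\setminus[c])}(c).$$

This is a set of type II. It is therefore contained in $W$ or disjoint from $W$. By Corollary 23, $X_c$ is a Borel function of $(X_\Delta,T_{i-1},X_{S_c})$.

Collect the $X_c$ with $S_c\subseteq W$ in $Y$, and the others in $Z$. Then $T_i=(T_{i-1},Y,Z)$, and there are Borel maps $g,h$ with

$$Y=g(X_\Delta,T_{i-1},\omega),\qquad Z=h(X_\Delta,T_{i-1},\theta).$$

The space $\mathcal X_\Delta$ is countable. Substituting its points for $X_\Delta$, with repetitions if it is finite, gives maps $g_n,h_n$ as in Lemma 18. By Step 1 and that lemma, $T_i$ is regular.

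*Step 3: the kernel.* By Corollary 23, $X_A=\alpha(X_C,\omega)$ and $X_B=\beta(X_C,\theta)$ for Borel maps $\alpha,\beta$. Let $Q$ be a kernel for the regular map $X_C$. For every $\theta$ and every Borel $\chi\ge0$, regularity gives

$$\mathbb E_\theta\,\chi(X_A,X_B,X_C)=\mathbb E_\theta\int\chi\big(\alpha(X_C,\omega'),X_B,X_C\big)\,Q(d\omega'\mid X_C),$$

where $\mathbb E_\theta$ integrates over $\omega\sim\mu$. Now integrate over $X_{U\setminus(W\cup J)}$, which is independent of $X_W$. This proves (1) at every $x_J$, with the kernel that maps $x_C$ to the image of $Q(\cdot\mid x_C)$ under $\alpha(x_C,\cdot)$. ∎

## D Proof of Completeness

We first build counterexamples in which a discrete variable may carry several bits. Combining them proves Theorems 11 and 13. We then use the perfect matching to reduce to one bit per discrete variable, which proves Theorem 10.

It suffices to violate ordinary conditional independences. Indeed, if (1) holds and $X_J$ is given a distribution independent of $X_{U\setminus J}$, then integration gives

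$$X_A\perp\!\!\!\perp(X_B,X_J)\mid X_C.\tag{5}$$

### D.1 Counterexamples from Open Walks

A *template* is a model on $G$ of the following kind. Each variable is a finite, possibly empty tuple of coordinates with values in $\{0,1\}$ or $\mathbb R$. Variables in $\Delta$ have only binary coordinates. Each equation imposes finitely many Borel conditions on its neighbors; $\phi_f$ is $0$ if they all hold and $1$ otherwise. We require clusterwise unique solvability, and we give the exogenous coordinates independent distributions. Let $\mathcal Y_v$ be the resulting state space of $v$.

**Lemma 24 (Transfer).** If $|\mathcal Y_v|\le|\mathcal X_v|$ for all $v\in\Delta$, a template can be realized on the spaces $\mathcal X_v$. The realization is clusterwise uniquely solvable and has the same conditional independences.

*Proof.* Choose Borel injections $\iota_v:\mathcal Y_v\to\mathcal X_v$ and Borel left inverses $r_v:\mathcal X_v\to\mathcal Y_v$. Let $f$ impose its template conditions on $(r_v(x_v))_{v\in\mathrm{nb}(f)}$. Let it also require $x_v\in\iota_v(\mathcal Y_v)$ for its neighbors $v\in[f]$.

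By (G2), every endogenous variable is subject to the second requirement. So, for arbitrary parent values, a cluster has exactly one solution: the image under $\iota$ of the template solution for the decoded parent values. Push the exogenous distributions forward by $\iota$. Each variable is then the image of its template counterpart under a Borel injection. ∎

We build templates by adding fresh coordinates and conditions in stages. In each cluster, the conditions of a stage will determine its fresh coordinates uniquely, for arbitrary values of the parents and of the earlier coordinates. This guarantees clusterwise unique solvability.

The simplest stage is a *wire* along an anterior path from an exogenous node to a variable. Each variable after the first receives a fresh coordinate. The preceding equation, which lies in its cluster, requires it to equal the corresponding coordinate of the preceding variable. A wire thus copies an exogenous coordinate to the end of the path.

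**Lemma 25.** If there is a $B^*$-open walk from $a$ to $b$ given $C$, then $X_a$ and $X_b$ are dependent given $X_C$ in some template.

*Proof.* By Lemma 21 there is a chain $u_0,\dots,u_k$ of consecutively linked nodes with $u_0\in\mathrm{src}_C(a)$ and $u_k\in\mathrm{src}_C(b)$. Choose it with $k$ minimal, so that its nodes are distinct. Give $u_j$ a fair bit $s_j$. Wire $s_0$ to $a$ and $s_k$ to $b$, avoiding $C$. For each link $i=1,\dots,k$ we create an observation $y_i$, using the first construction whenever it applies.

*Type I.* Let $u_{i-1},u_i\in\mathrm{src}_C(f)$, where $[f]$ meets $C$. By moving along a shortest path in $[f]$ from $f$ to $C$, we may assume that $f$ is adjacent to some $c\in C\cap[f]$. Wire $s_{i-1}$ and $s_i$ to neighbors of $f$, avoiding $C$. Give $c$ a fresh bit, which $f$ requires to be their sum modulo 2. This bit $y_i$ has likelihood

$$\Lambda_i(s_{i-1},s_i)=\mathbf 1[s_{i-1}\oplus s_i=y_i].$$

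As a $2\times2$ matrix, $\Lambda_i$ is a permutation matrix.

*Type II.* The two walks to $c$ enter $[c]$ by edges $p\to f$ and $p'\to f'$, having avoided $C\cup\Delta$ until then. The nodes $f,f',c$ lie in one component $L$ of $[c]\setminus\Delta$. Give $u_{i-1}$ and $u_i$ fresh standard normal coordinates $e$ and $e'$. Wire $(s_{i-1},e)$ to $p$ and $(s_i,e')$ to $p'$, avoiding $C\cup\Delta$.

Give each variable of $L$ a fresh pair of real coordinates. Let each equation of $L$ require that its neighbors in $L$ agree on this pair. As $L$ is connected, the pairs have a common value $y_i=(\xi,\zeta)$, which both $f$ and $f'$ can read. Using the values delivered at $p$ and $p'$, let these two equations require

$$f:\ \ \xi=s_{i-1}\zeta+e,\qquad\qquad f':\ \ \zeta=-s_i\xi+e'.$$

This linear system has determinant $1+s_{i-1}s_i>0$, so it has a unique solution for all parent values. With $\gamma$ the standard normal density, $y_i$ has conditional density

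$$\Lambda_i(s_{i-1},s_i)=\gamma(\xi-s_{i-1}\zeta)\,(1+s_{i-1}s_i)\,\gamma(\zeta+s_i\xi).$$

This is the matrix $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$ multiplied on both sides by positive diagonal matrices. It is invertible.

*Dependence.* The coordinates of $X_C$ are exactly the observations $y_1,\dots,y_k$, possibly repeated. These are independent given the bits. The conditional probability table of $(s_0,s_k)$ given $X_C$ is therefore proportional to the matrix product $\Lambda_1\cdots\Lambda_k$, which is the identity if $k=0$. This table has rank two, whereas independence requires rank one. Since $s_0$ and $s_k$ are coordinates of $X_a$ and $X_b$, the claim follows. ∎

### D.2 A Single Faithful Model

*Proof of Theorem 11.* Take a template from Lemma 25 for each of the finitely many triples $(a,b,C)$ with an open walk. Combine them on disjoint sets of coordinates, with independent exogenous coordinates, by conjoining the conditions at each equation. The result is a template.

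Let $X'$ be the factor belonging to $(a,b,C)$, and let $X''$ collect the other factors. If $X_a\perp\!\!\!\perp X_b\mid X_C$ held, then $X'_a\perp\!\!\!\perp X'_b\mid X'_C,X''_C$ would hold. Since $X''$ is independent of $X'$, we could drop $X''_C$. This contradicts Lemma 25.

Next, for each edge $(v,f)$, give $v$ a fresh bit. If $v\in[f]$, let $f$ require it to be zero. Otherwise, make it zero by a condition in $[v]$, or by its distribution if $v\in U$, and let $f$ copy it to a fresh bit of a neighbor in $[f]$. All these coordinates are almost surely constant, so no independence changes. Flipping this bit of $v$ in a solution violates $f$, so $f$ depends on $v$.

Let $N\geq2$ bound the sizes $|\mathcal Y_v|$, $v\in\Delta$, over the finitely many possible sets $\Delta$. Apply Lemma 24. In the resulting model, (5) fails whenever $A\perp^*B\cup J\mid C$ fails, and hence so does (1). The converse is Theorem 9. ∎

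*Proof of Theorem 13.* A block ordering satisfies (G1) and (G2). Lemmas 20–22, Corollary 23, Lemmas 24–25 and the proofs of Theorems 7, 9 and 11 use only these two properties and unique solvability of the clusters. They therefore apply unchanged. ∎

### D.3 One Bit per Discrete Variable

To reach binary state spaces, we must ensure that signals never compete for a discrete variable. In particular, two signals must merge at an equation, where they can be added. Write $M(v)$ for the equation matched to $v$.

**Lemma 26 (Tripods).** Let $K$ be an endogenous cluster and $D$ a nonempty set of its variables.

(i) If $|D|=1$, then $K\setminus D$ is connected.

(ii) Let $f,f'$ be equations in a component $H$ of $K\setminus D$. There are an equation $g$, a variable $r\in D$, and three paths in $H\cup\{r\}$ from $g$ to $f$, $f'$ and $r$ that pairwise share only $g$. The first two may be trivial, and the third ends with the edge from $M(r)$ to $r$.

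We call the configuration in (ii) a *tripod*.

*Proof.* Direct the matched edges of $K$ from equation to variable, and its other edges from variable to equation. A closed $M$-alternating walk is directed in one of its two senses, and it contains the matched edge at each of its nodes. So $K$ is a single matched pair or is strongly connected. In both cases, every node has a directed path to $D$.

For each node outside $D$, keep the first arc of one shortest such path. This gives a spanning forest directed towards its roots $D$. A variable $v$ has exactly one incoming arc, from $M(v)$. That arc belongs to the forest, because it is the only arc leaving $M(v)$. Hence each tree remains connected when its root is removed. This proves (i).

For (ii), let $\pi$ be a path from $f$ to $f'$ in $H$. We show, by induction on its length, that there is a tripod whose nodes lie in the trees met by $\pi$. Each of these trees lies in $H$, apart from its root.

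Let $\mathcal T$ be the tree of $f'$, and let $P$ be the path in $\mathcal T$ from $f'$ to the root. Let $n$ be the first node of $\pi$ in $\mathcal T$.

*Case 1: $n$ is not a variable on $P$.* Follow $\mathcal T$ from $n$ towards the root until it first meets $P$, at a node $g$. If $g=n$, then $g$ is an equation by assumption. Otherwise $g$ has an incoming arc from outside $P$. Every variable on $P$ has its only incoming arc on $P$, so again $g$ is an equation. The two parts of $P$ at $g$, and the path from $g$ back to $n$ and then along $\pi$ to $f$, form a tripod. This case includes trivial $\pi$.

*Case 2: $n$ is a variable on $P$.* Its predecessor $f''$ on $\pi$ is an equation. The part of $\pi$ from $f$ to $f''$ is shorter and avoids $\mathcal T$. By induction, there is a tripod for $f,f''$ that avoids $\mathcal T$. Extend its second path from $f''$ to $n$, and then backwards along $P$ to $f'$. ∎

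**Lemma 27.** If $G$ has a perfect matching as in Assumption 1, the template in Lemma 25 can be chosen with $\mathcal Y_v=\{0,1\}$ for all $v\in\Delta$.

*Proof.* Keep the minimal chain $u_0,\dots,u_k$. Let $I$ be the set of indices $i$ for which $u_{i-1},u_i$ have a link of type I. For $i\notin I$, keep the type II construction, which adds coordinates only to continuous variables.

We replace all other wires and all type I constructions by a single *main bit* at each variable. The main bit of $u_j$ is $s_j$. The other exogenous main bits are almost surely zero.

*Cells.* A *cell* is a component of $K\setminus C$, where $K$ is any cluster. It is *exposed* if $K$ meets $C$. A cell that is not exposed is a whole cluster. A cell $H$ is a parent of a cell $H'$ if some edge $v\to f$ has $v\in H$ and $f\in H'$. By (G1), this relation is acyclic.

All nodes of a cell have the same $C$-sources. Put

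$$\sigma(H)=\{j:u_j\in\mathrm{src}_C(H)\}.$$

For an exogenous cell, $|\sigma(H)|\le1$. For an endogenous cell, $\sigma(H)$ is the union of $\sigma$ over its parents. Minimality of $k$ has two consequences.

- The cell of $a$ has $\sigma=\{0\}$, and the cell of $b$ has $\sigma=\{k\}$. Otherwise the chain could start later or end earlier.
- For $i\in I$, some exposed cell has $\sigma=\{i-1,i\}$. Indeed, the link provides an exposed cell whose set $\sigma$ contains these two indices. Any further index would give a link that shortens the chain.

*Cells with one source.* We process the endogenous cells with $\sigma(H)=\{j\}$ in causal order. Choose an edge $p\to f$ into $H$ from a parent cell with $\sigma=\{j\}$. Let each equation of $H$ require that its neighbors in $H$ have equal main bits. Let $f$ also require that the main bits of its neighbors in $H$ equal that of $p$. Since $H$ is connected, these conditions determine all main bits in $H$ uniquely, and their value is $s_j$. In particular, the main bits of $a$ and $b$ are $s_0$ and $s_k$.

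*Cells with two sources.* Let $i\in I$. Choose an exposed cell with $\sigma=\{i-1,i\}$ that has no other such cell as an ancestor. Go backwards through parents with the same $\sigma$ for as long as possible. This gives a directed path of endogenous cells $H_1\to\dots\to H_l$ in which only $H_l$ is exposed. The cell $H_1$ has a parent with $\sigma=\{i-1\}$ and a parent with $\sigma=\{i\}$. These supply $s_{i-1}$ and $s_i$ to equations $f,f'$ of $H_1$.

For $h<l$, choose an edge $v_h\to f_{h+1}$ from $H_h$ to $H_{h+1}$. Apply Lemma 26 in the cluster $K$ of each $H_h$. Use $D=\{v_h\}$ if $h<l$, and $D=C\cap K$ if $h=l$. The two equations are $f,f'$ when $h=1$. When $h>1$, both are $f_h$, and the two inputs are the main bit of $v_{h-1}$ and the constant zero.

On each tripod, copy the two inputs along the first two paths to $g$. Add them modulo 2 there, and copy the sum along the third path to $r$. Every variable on the tripod has its main bit prescribed by the preceding equation, and these prescriptions are acyclic. The last tripod delivers $y_i=s_{i-1}\oplus s_i$ to a variable $r_i\in C$ with $M(r_i)\in H_l$.

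*No conflicts.* Cells used for different $i$ have different sets $\sigma$. They are thus distinct from each other, and from the cells with one source. The variables $r_i$ are distinct, because their matched equations lie in different cells. So no main bit has been prescribed twice. Let $M(v)$ set the main bit of every remaining endogenous variable $v$ to zero.

The resulting system is clusterwise uniquely solvable. Apart from constants, the coordinates of $X_C$ are again $y_1,\dots,y_k$, with the same likelihoods as before. The last paragraph of the proof of Lemma 25 applies unchanged. ∎

*Proof of Theorem 10.* Theorem 9 shows that (a) implies (b). If (a) fails, there is a $B^*$-open walk from some $a\in A$ to some $b\in B\cup J$. Lemmas 27 and 24 give a model on the prescribed spaces that satisfies Assumption 1, with independent exogenous distributions under which $X_a$ and $X_b$ are dependent given $X_C$. Thus (5) fails. Hence (1) fails for this model, and so does (b). ∎
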